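\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\hmu}{\hat\mu}

\title{Optimal Accuracy with Privacy-Aware Agents Who Can Lie}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a platform that collects data from privacy-aware agents and rewards them only with an estimate of the population mean. Cummings, Elzayn, Gkatzelis, Pountourakis and Ziani optimize such a platform under the assumption that participants submit their true data. With $n$ agents of equal privacy cost, their estimator has mean squared error $O(1/n)$. We determine how much of this accuracy can be delivered when agents with a common prior may submit false data. Our lower bounds hold for every interactive protocol without payments and every Nash equilibrium. Our upper bounds use one-round protocols in which truthful reporting is an exact equilibrium.

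For regular one-parameter populations on finitely many values, each with probability bounded away from zero, the optimal error of the agents' estimates is $\Theta(n^{-2/3})$. This includes populations with known variance. To restore error $O(1/n)$, it is necessary and sufficient to check on the order of $\sqrt n$ reports, if each check may affect only the checked agent's service. For binary data we find the leading constant. If the mean has a continuous positive prior density on an interval of length $\Delta<1$ and a unit of privacy loss costs $c$, the optimal error is asymptotic to $3\cdot2^{-1/3}\big(c(1-\Delta)/(\Delta n)\big)^{2/3}$. Under a $\mathrm{Beta}(\alpha,\alpha)$ prior it has order $n^{-(2\alpha+2)/(3\alpha+1)}$ for $\alpha>1$ and order $1/n$ for $\alpha\le1$. The results without checks extend to all known cost profiles that are bounded away from zero.
\end{abstract}

\section{Introduction}

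Many platforms never pay for the data they collect. A salary survey, a patient registry or a benchmarking service offers each contributor a look at the aggregate, and this is enough to attract contributors who would otherwise keep their data to themselves. Differential privacy makes the exchange easier, since the aggregate can be accurate while revealing little about any one person.

Cummings, Elzayn, Gkatzelis, Pountourakis and Ziani~\cite{cummings} give a model of this exchange. Each agent compares the value of an accurate estimate with a cost that is linear in her privacy loss. The platform looks for the most accurate estimate that keeps the agents willing to join. In a large population with equal costs the outcome is very good: everyone joins, and the noise added for privacy is negligible next to the sampling error.

That model gives an agent two options, to stay out or to submit her true data. In practice she often has a third, which is to join and submit something made up. She then loses no privacy. If the estimator is linear she loses no accuracy either, because she can subtract her own report from the result. A platform that can neither pay nor verify has one remedy. It can give worse service to agents whose reports look implausible, knowing that some of them are honest.

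We ask how accurate the service can be once this is taken into account. The incentives change direction. With verification, a more accurate service raises the privacy loss that agents will accept. Without verification, for the regular populations defined below, a liar's error is at most a constant times an honest agent's error. A very accurate service is then very accurate for liars too, and agents accept almost no privacy loss. We find the point at which these effects balance.

\subsection{Summary of contributions}

We keep the quasi-linear utilities of~\cite{cummings}, give the agents and the platform a common prior over the population, and let agents send whatever they like. The platform may use any interactive protocol and select its best equilibrium. The objective is the mean squared error of the agents' final estimates. If agent $i$ has cost $c_i$ per unit of privacy loss, our bounds depend on the costs through
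\[
H=\sum_{i=1}^n \frac1{c_i},
\]
which is $n/c$ for equal costs. Costs are known and bounded away from zero. With verification, the estimator of~\cite{cummings} has error $O(1/H)$.

In Section~\ref{sec:regular} we study \emph{regular} populations (Definition~\ref{def:regular}). These are one-parameter families on finitely many values in which no value is very rare.
\begin{itemize}
\item The optimal error is $\Theta(H^{-2/3})$ (Theorem~\ref{thm:rate}). The upper bound uses weighted averages with Laplace noise and occasionally replaces an agent's answer by a \emph{decoy}, an answer simulated from a different population.
\item With equal costs and $k\le\sqrt n$ spot checks, each affecting only the checked agent's service, the optimal error is $\Theta(\min\{n^{-2/3},k^{-2}\})$ (Theorem~\ref{thm:checks}). So the verification of all $n$ reports can be reduced to order $\sqrt n$ reports, and no further, without losing the rate $1/n$.
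\end{itemize}
In Section~\ref{sec:binary} we study binary data whose mean has a continuous positive prior density on an open interval.
\begin{itemize}
\item We express the optimal error through the quantiles of the prior, up to a factor $1+o(1)$ and an additive $O(\log H/H)$ (Theorem~\ref{thm:sharp}). This gives the exact leading constant when the interval has length less than one, and for $\mathrm{Beta}(\alpha,\alpha)$ priors with $\alpha>1$ (Corollary~\ref{cor:constants}).
\item For $\mathrm{Beta}(\alpha,\alpha)$ priors with $\alpha\le1$ the optimal error is $\Theta(1/H)$ (Theorem~\ref{thm:beta}). Thus every exponent in $[2/3,1]$ occurs, and within this family the uniform prior is the threshold for keeping the rate $1/H$.
\end{itemize}

\section{Related work}

Weighted Laplace estimators for agents who value accuracy were studied by Cummings et al.~\cite{cummings} and, with payments and private costs, by Fallah et al.~\cite{fallah}. Chaudhuri, Miagkov and Courtade~\cite{chaudhuri} show that such estimators are minimax optimal up to a constant factor for given privacy levels, and Cyffers and Ziani~\cite{cyffers} bound the gain from personalizing those levels. Bassily et al.~\cite{bassily} let agents choose their own local privacy levels and measure the resulting inefficiency. In all of these works the data that enters the privacy mechanism is genuine.

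Unverifiable data is usually elicited with money, following the peer prediction method of Miller, Resnick and Zeckhauser~\cite{mrz}. Ghosh, Ligett, Roth and Schoenebeck~\cite{glrs} make this method differentially private by applying a quadratic score to a noisy aggregate. Our protocol for regular populations uses the same kind of score to set the probability of a decoy. Wang, Ying and Zhang~\cite{wang} bound the payments needed when agents randomize their own reports. As in their work, our agents pay for the privacy level of the strategy they actually use. Gao, Wright and Leyton-Brown~\cite{gao} compare spot checks with peer prediction for costly effort.

The closest work without money is that of Chen, Zhu and Kandasamy~\cite{chen}, extended to unequal costs by Clinton et al.~\cite{clinton}. There, agents pay to collect Gaussian samples and may fabricate them. The mechanism of~\cite{chen} corrupts the data returned to an agent according to her disagreement with the others. It comes within a factor two of the optimal sum of errors and collection costs. Dorner et al.~\cite{dorner} use a related penalty among competitors. We owe to this line of work the idea of punishing through the returned estimate, and the observation that a deviating agent will also change her estimator. These papers have no privacy costs. To our knowledge, the optimal equilibrium accuracy under central differential privacy with neither payments nor verification has not been determined before.

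Our proofs also draw on two older sources. In the economics of moral hazard, the cost of deterrence is governed by likelihood ratios. It is proportional to the gain from cheating when they are bounded (Abreu, Milgrom and Pearce~\cite{amp}), and it can vanish when they are not (Mirrlees~\cite{mirrlees}). In our problem the evidence against an agent is itself a private estimate, and she can try to undo her punishment by inference. On the statistical side, we use a total variation bound as in Barber and Duchi~\cite{barber}, and integration by parts as in the van Trees inequality~\cite{gill}. The latter yields a version, for random data and unequal privacy levels, of the known optimality of Laplace-type noise at high privacy~\cite{grs,geng}.

\section{Differential Privacy Preliminaries}

Two datasets are \emph{$i$-neighbors} if they agree outside coordinate $i$.

\begin{definition}[\cite{dmns}]
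A randomized map $M$ is $\eps$-differentially private with respect to agent $i$ if $\Pr[M(d)\in O]\le e^{\eps}\Pr[M(d')\in O]$ for all $i$-neighbors $d,d'$ and all measurable sets $O$.
\end{definition}

The Laplace distribution with parameter $\eta$ has density $\frac\eta2e^{-\eta|t|}$ and variance $2/\eta^2$. Suppose that agent $i$ can move a vector-valued query by at most $s_i$ in $\ell_1$ norm. Adding independent Laplace noise to each coordinate is then $s_i\eta$-differentially private with respect to $i$, and further processing that does not use her data preserves this guarantee.

Different agents will receive different outputs. We protect each agent against everything that the others see, as in joint differential privacy~\cite{kpru}. Our protocols compute each output from one private aggregate and the recipient's own report, as in the billboard method~\cite{hsu}, although the aggregate itself is not published.

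We write $\E[Y;F]$ for $\E[Y\mathbf 1_F]$ and $t_+$ for $\max\{t,0\}$.

\section{Model}\label{sec:model}

Data take values in a finite set $\X\subset[0,1]$. A population $\theta$, which is a distribution on $\X$, is drawn from a commonly known prior. Its mean is $\mu=\mu(\theta)$. Given $\theta$, the data $d_1,\dots,d_n$ are independent with law $\theta$. Agent $i$ has a known privacy cost $c_i\ge c_{\min}>0$. The interaction has three steps:
\begin{enumerate}
\item The platform commits to a protocol, which may be randomized.
\item The platform and the agents exchange finitely many rounds of messages over private channels. No money changes hands. An agent may stay out by sending $\bot$, in which case she receives nothing.
\item Each agent $i$ privately forms an estimate $\hmu_i$ of $\mu$.
\end{enumerate}
A \emph{strategy} determines an agent's messages and estimate from her datum, her coins and the messages she has received. Given a strategy profile, the \emph{error} of agent $i$ is $V_i=\E(\hmu_i-\mu)^2$. Her \emph{privacy level} $\eps_i$ is the least $\eps$ for which the map from the dataset to the coins and transcripts of all other agents is $\eps$-differentially private with respect to $i$. In particular, $\hmu_i$ is $\eps_j$-differentially private with respect to each $j\ne i$. Her utility is
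\[
-V_i-c_i\eps_i .
\]
A profile is an \emph{equilibrium} if no agent can increase her utility by changing her strategy. Such a change can affect both terms. An agent whose messages ignore her datum has privacy level zero.

Throughout, let
\[
H=\sum_i\frac1{c_i},\qquad w_i=\frac1{c_iH},\qquad \Vb=\sum_iw_iV_i,\qquad A=\sum_i\eps_i .
\]
We will often use that $\sum_iw_ic_i\eps_i=A/H$ and that $w_{\max}:=\max_iw_i\le1/(c_{\min}H)$. The platform's optimal error is
\[
\OPT=\inf\{\Vb:\text{ all protocols and all their equilibria}\}.
\]
For equal costs, $\Vb$ is the average error. Our upper bounds hold for every $V_i$, so all results also hold for the objective $\max_iV_i$. Both objectives measure the service that agents receive. We make no claim about an estimate that the platform keeps for itself. Asymptotic statements refer to $H\to\infty$ with the prior and $c_{\min}$ fixed, and are uniform over $n$ and the costs.

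For comparison, suppose that reports are verified, and let $v_0=\E\Var(\mu\mid d_1)$ be the error of an agent who stays out. Take the estimator $\sum_iw_id_i+Z$ of~\cite{cummings} with Laplace parameter $\eta=v_0H/2$. It costs each agent at most $v_0/2$ in privacy and has error at most $w_{\max}/4+2/\eta^2=O(1/H)$. For large $H$, everyone joins. With equal costs its error is $\sigma^2/n+O(n^{-2})$, where $\sigma^2=\E\Var(d_1\mid\theta)$.

We consider two classes of priors. In both, $\mu$ ranges over an interval with endpoints $a<b$, and $\Delta=b-a$.

\subsection{The Regular Population Model}

\begin{definition}\label{def:regular}
The prior is \emph{regular} if the following hold.
\begin{enumerate}
\item[(i)] The mean $\mu$ has a continuous positive density on $[a,b]$, and $\theta=\theta_\mu$ is a Lipschitz function of $\mu$.
\item[(ii)] There is $\kappa>0$ with $\theta_\mu(x)\ge\kappa$ for all $\mu\in[a,b]$ and $x\in\X$.
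\item[(iii)] The vectors $q_x=\E[\theta\mid d_1=x]$, for $x\in\X$, are distinct.
\end{enumerate}
\end{definition}

Condition (iii) is the usual requirement in peer prediction that different data lead to different beliefs. The class contains populations with known variance, as in~\cite{cummings}. For example, let $\mu$ be uniform on $[\frac13,\frac23]$, let $\X=\{0,\frac12,1\}$, and set
\[
\theta_\mu(1)=2\mu^2-\mu+\tfrac13,\qquad \theta_\mu(\tfrac12)=4\mu(1-\mu)-\tfrac23,\qquad \theta_\mu(0)=\theta_{1-\mu}(1).
\]
The variance is always $\frac16$ and all probabilities are at least $\frac29$. The three posterior means of $\mu$ are below, equal to and above $\frac12$, which gives (iii).

\subsection{The Binary Population Model}

Here $\X=\{0,1\}$, so the data are Bernoulli with mean $\mu$. The prior of $\mu$ has a density that is continuous and positive on $(a,b)\subseteq(0,1)$ and zero elsewhere. We allow $a=0$ and $b=1$, so a value can be very rare. We write $Q$ for the quantile function of $\mu$.

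\section{Characterizing the Optimal Error under the Regular Population Model}\label{sec:regular}

The three claims in this section hold in both models. Their proofs are in Appendix~\ref{app:claims}.

\paragraph{Properties of every equilibrium} Let $L_{i,x}(\theta)$ be the expected squared error of agent $i$ when $d_i$ is set to $x$ and the other data are drawn from $\theta$. Then
\begin{equation}\label{eq:V}
V_i=\E\sum_{x\in\X}\theta(x)L_{i,x}(\theta).
\end{equation}
An agent can always ignore her datum and act as though it were $x$. This gives the constraint behind all our lower bounds.

\begin{clm}\label{clm:fake}
In every equilibrium, each $\eps_i$ is finite, $\hmu_i$ is almost surely agent $i$'s posterior mean of $\mu$, and $0\le L_{i,x}\le\Delta^2$. Moreover,
\[
\E L_{i,x}(\theta)\ge V_i+c_i\eps_i\qquad\text{for all $i$ and all $x\in\X$.}
\]
\end{clm}

\paragraph{Making truthful reports an equilibrium} In a \emph{one-round protocol}, agent $i$ sends a report $m_i\in\X\cup\{\bot\}$ and receives an answer $y_i$. Fix $i$ and suppose that the others report truthfully. Define
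\[
R(x,m)=\inf_\psi\E\big[(\psi(y_i)-\mu)^2;\ d_i=x\big]\qquad\text{when agent $i$ reports $m$.}
\]
The infimum accounts for a liar who adapts her estimator to her lie. Note that $R(x,\bot)=\Pr[d_i=x]\Var(\mu\mid d_i=x)$ is a positive constant.

\begin{clm}\label{clm:truth}
Suppose that, for each $i$, the answers to the other agents depend on $d_i$ only through $m_i$ and are together $\bar\eps_i$-differentially private in $m_i$. Suppose also that
\[
R(x,m)-R(x,x)\ge c_i(e^{\bar\eps_i}-1)\qquad\text{for all $x\in\X$ and all reports $m\ne x$.}
\]
Then reporting truthfully and estimating by the posterior mean is an equilibrium.
\end{clm}

\paragraph{Decoys} Let $z$ be a noisy statistic of the reports of the agents other than $i$. Given her report $m$, the platform chooses an event $K$, determined by $z$ and fresh coins, and a set $J$ of populations. It simulates an independent copy $(\theta',z')$ of $(\theta,z)$ conditioned on $\theta'\in J$. It answers with the decoy $z'$ on $K$, and with $z$ otherwise. Write
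\[
\mu'=\mu(\theta'),\qquad\psi_x(z)=\E[\mu\mid z,d_i=x],\qquad B_x=\E\big[(\psi_x(z)-\mu)^2;d_i=x\big].
\]
When decoys are rare, an agent cannot discount them without spoiling her estimate on genuine answers. She therefore suffers nearly the full loss $(\mu'-\mu)^2$.

\begin{clm}\label{clm:decoy}
Suppose that $\Pr[K]\le u$, that $\Pr[\theta\in J]\ge\kappa>0$, and that $\theta(x)\ge\kappa$ for all $\theta\in J$. Then
\[
R(x,m)=B_x-\E\big[(\psi_x(z)-\mu)^2;K,\,d_i=x\big]+\E\big[(\mu'-\mu)^2;K,\,d_i=x\big]+\zeta,
\]
where $|\zeta|\le(2u/\kappa)\sqrt{B_x+2u}$.
\end{clm}

\paragraph{The optimal rate} We can now state the main result for this model.

\begin{thm}\label{thm:rate}
For every regular prior, $\OPT=\Theta(H^{-2/3})$. For large $H$, the upper bound is attained by a truthful equilibrium of a one-round protocol.
\end{thm}

\begin{proof}[Proof sketch]
By \eqref{eq:V}, $\E L_{i,x}\le V_i/\kappa$. Claim~\ref{clm:fake} then limits the total privacy level to $A\le H\Vb/\kappa$. Privacy in turn forces $\Vb=\Omega(\min\{1,A^{-2}\})$, and the lower bound follows. For the upper bound, decoys sent with probability of order $u$ act as the fines of a proper scoring rule. They support privacy levels of order $u/c_i$, so the error is of order $u+(uH)^{-2}+1/H$. We take $u=H^{-2/3}$. The full proof is in Appendix~\ref{app:rate}.
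\end{proof}

The polynomial loss concerns accuracy, which is the objective in~\cite{cummings}. If privacy costs are added to the objective, then $\Vb+A/H=\Omega(H^{-2/3})$ even with verification, by the same bound $\Vb=\Omega(\min\{1,A^{-2}\})$. Our protocol attains this order too. What verification provides is the ability to obtain more accuracy by imposing a larger privacy loss.

\paragraph{How much verification is needed} Suppose that after the agents' last messages the platform may select a set of agents, using all transcripts and its own coins, and learn their true data. It then sends a final message to each agent. A checked datum may affect only the final message to its owner. This restriction prevents the platform from using a check to take an agent's data or to threaten her with its publication. Let $\OPT_k$ be the optimal error over equilibria in which the expected number of checks is at most $k$.

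\begin{thm}\label{thm:checks}
Fix a regular prior and a common cost $c$. Uniformly over $1\le k\le n$,
\[
\Omega\big(\min\{n^{-2/3},k^{-2}\}\big)\le\OPT_k\le\frac{\sigma^2}{n}+O\big(\min\{n^{-2/3},k^{-2}\}\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:checks}. Up to $n^{1/3}$ checks leave the rate unchanged, however they are targeted. Error $O(1/n)$ is attainable exactly when $k=\Omega(\sqrt n)$. If $k/\sqrt n\to\infty$, the platform recovers the error $(1+o(1))\sigma^2/n$ of the fully verified estimator.

\section{Characterizing the Optimal Error under the Binary Population Model}\label{sec:binary}

A report of $1$ is least plausible when $\mu$ is small, and a report of $0$ when $\mu$ is large. Suppose that the platform imposes the largest possible loss, $\Delta^2$, on a report of $1$ in the lowest fraction $u$ of populations, and on a report of $0$ in the highest fraction $u$. An honest agent then loses
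\[
g(u)=\Delta^2\int_0^u\big(Q(v)+1-Q(1-v)\big)\,dv .
\]
An agent who always sends the same report loses $\Delta^2u$, which is larger by
\[
h(u)=\Delta^2u-g(u)=\Delta^2\int_0^u\big(Q(1-v)-Q(v)\big)\,dv\le\Delta^3u .
\]
For small $u$ we have $h(u)\sim\Delta^3u$, so this difference could pay for a total privacy level of about $\Delta^3uH$. This suggests the quantity
\[
\Psi(H)=\min_{0<u\le1/2}\left\{g(u)+\frac{2}{(\Delta^3uH)^2}\right\}.
\]

\paragraph{The exact cost of privacy} To show that no protocol does better, we need the constant $2$ in the second term for arbitrary estimators and arbitrary privacy levels.

\begin{clm}\label{clm:two}
Let $\rho\ge0$ be continuous and integrable on $(a,b)$, and let $\delta>0$. There is $A_0$ such that the following holds for all $A\ge A_0$. Let $M$ be a real-valued estimator on any number of i.i.d.\ $\mathrm{Bernoulli}(\mu)$ bits, with privacy levels that sum to at most $A$. Then
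\[
\int_a^b\E_\mu(M-\mu)^2\rho(\mu)\,d\mu\ge\frac{2-\delta}{A^2}\int_a^b\rho(\mu)\,d\mu .
\]
\end{clm}

The proof is in Appendix~\ref{app:claims}.

\paragraph{A formula for the optimal error}

\begin{thm}\label{thm:sharp}
For every prior in the binary population model,
\[
(1-o(1))\,\Psi(H)\le\OPT\le(1+o(1))\,\Psi(H)+O\!\left(\frac{\log H}{H}\right).
\]
For large $H$, the upper bound is attained by a truthful equilibrium of a one-round protocol.
\end{thm}

\begin{proof}[Proof sketch]
For the lower bound, choose $u$ with $h(u)=A/H$. We split \eqref{eq:V} into two parts. Claim~\ref{clm:fake} controls one and yields $g(u)$, and Claim~\ref{clm:two} controls the other and yields $(2-o(1))/A^2$. For the upper bound, the platform sends a decoy when the noisy mean of the other reports lies in the tail of probability $u$ that contradicts the agent's report. The decoy comes from near the opposite end of $[a,b]$. The full proof is in Appendix~\ref{app:sharp}.
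\end{proof}

\begin{cor}\label{cor:constants}
In the binary population model, if $\Delta<1$ then
\[
\OPT\sim\frac{3}{2^{1/3}}\left(\frac{1-\Delta}{\Delta H}\right)^{2/3}.
\]
If the prior is $\mathrm{Beta}(\alpha,\alpha)$ with $\alpha>1$, and $\mathrm B$ denotes the beta function, then
\[
\OPT\sim\frac{6\alpha+2}{\alpha+1}\left(\frac{\alpha\,\mathrm B(\alpha,\alpha)}{2^\alpha}\right)^{\frac{2}{3\alpha+1}}H^{-\frac{2\alpha+2}{3\alpha+1}} .
\]
\end{cor}

\begin{proof}
Since $g(u)\le u$, taking $u=H^{-2/3}$ gives $\Psi(H)=O(H^{-2/3})$. As $g$ is positive and increasing, the minimizer tends to zero, and we may replace $g$ by its leading term.

If $\Delta<1$, then $g(u)\sim\Delta^2(1-\Delta)u$. With $t=\Delta^3u$ we minimize $t(1-\Delta)/\Delta+2/(tH)^2$. The minimum is at $t^3=4\Delta/((1-\Delta)H^2)$ and has the stated value.

For the Beta prior, put $C=\alpha\mathrm B(\alpha,\alpha)$. Then $Q(v)=1-Q(1-v)\sim(Cv)^{1/\alpha}$, so $g(u)\sim\frac{2\alpha}{\alpha+1}C^{1/\alpha}u^{1+1/\alpha}$. The minimum is at $u^{3\alpha+1}=2^\alpha/(CH^{2\alpha})$ and equals $\frac{6\alpha+2}{\alpha+1}(uH)^{-2}$.

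In both cases the exponent is smaller than one, so $\log H/H$ is negligible.
\end{proof}

When $\Delta<1$, the leading term depends on the prior only through the length of its support. Decoys sent to honest agents account for two thirds of it, and Laplace noise for the remaining third. The weights $w_i\propto1/c_i$ are those that~\cite{cummings} assign outside their pooling region. In the cases covered by the corollary, neither pooling nor a nonlinear aggregate can improve the leading term.

\paragraph{When the rate $1/H$ survives} If the prior puts enough mass near both $0$ and $1$, a constant report is sometimes very implausible, and deterrence becomes cheap.

\begin{thm}\label{thm:beta}
For the $\mathrm{Beta}(\alpha,\alpha)$ prior with $0<\alpha\le1$, we have $(2\alpha-o(1))/H\le\OPT\le O(1/H)$.
\end{thm}

The proof is in Appendix~\ref{app:beta}. Even here, privacy affects the leading term. With equal costs the error is at least $(2\alpha c-o(1))/n$, whereas with verification the leading term $\sigma^2/n$ does not depend on $c$.

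\paragraph{Nonlinear benefits} Cummings et al.\ allow utilities $f(V_i)-c_i\eps_i$ with $f$ decreasing, concave and differentiable. If $f'(0)<0$, all the rates above are unchanged, though the stated constants need not hold. Indeed, the slope of $f$ on $[0,1]$ lies between $f'(1)$ and $f'(0)$. The deviations in our lower bounds therefore give the same inequalities with costs $c_i/|f'(1)|$. No deviation from our truthful equilibria lowers an agent's error, so the protocols built for costs $c_i/|f'(0)|$ remain truthful. Both substitutions multiply $H$ by a constant.

\appendix

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\paragraph{Lower bound} Fix an equilibrium, an agent $i$ and a value $x$. Set $d_i=x$, and let $P_\mu$ be the law of $\hmu_i$ when the other data are drawn from $\theta_\mu$. Changing $d_j$ moves the law of $\hmu_i$ by at most $1-e^{-\eps_j}\le\eps_j$ in total variation. Coupling the data optimally, one coordinate at a time, gives
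\[
\TV(P_\mu,P_\nu)\le A\cdot\TV(\theta_\mu,\theta_\nu)\le A\Lambda|\mu-\nu|,
\]
where $\Lambda$ is a Lipschitz constant from Definition~\ref{def:regular}(i).

Let $t=\min\{\Delta/2,\,1/(2A\Lambda)\}$. For every real $y$ we have $(y-\mu)^2+(y-\mu-t)^2\ge t^2/2$. Hence, for $\mu\in[a,b-t]$,
\[
L_{i,x}(\theta_\mu)+L_{i,x}(\theta_{\mu+t})\ge\frac{t^2}2\big(1-\TV(P_\mu,P_{\mu+t})\big)\ge\frac{t^2}4 .
\]
Integrating gives $\int_a^bL_{i,x}(\theta_\mu)\,d\mu\ge\Delta t^2/16$. The prior density is bounded below, and $V_i\ge\kappa\E L_{i,x}$ by \eqref{eq:V}. So there is $C_0>0$, depending only on the prior, such that
\begin{equation}\label{eq:stat}
\Vb\ge C_0\min\{1,A^{-2}\}.
\end{equation}
Claim~\ref{clm:fake} gives $c_i\eps_i\le\E L_{i,x}\le V_i/\kappa$. Averaging with weights $w_i$ gives $A\le H\Vb/\kappa$. By \eqref{eq:stat}, either $\Vb\ge C_0$ or $\Vb^3\ge C_0\kappa^2/H^2$.

\paragraph{The protocol} Let $v=\Var(\mu)>0$ and $D(t)=v+(t-\E\mu)^2$. For $m\in\X$ and a distribution $\vartheta$ on $\X$, define
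\[
s_m(\vartheta)=\frac v2\cdot\frac{\|\vartheta-q_m\|_2^2}{D(\mu(\vartheta))}.
\]
This function takes values in $[0,1]$ and is Lipschitz on the simplex. Set
\[
\gamma=\frac{v\kappa}6\min_{x\ne m}\|q_x-q_m\|_2^2>0,\qquad u=H^{-2/3},\qquad\eta=\gamma uH .
\]
Let $e_x\in\mathbb R^{\X}$ be the unit vector of $x$, and let $e_\bot=0$. The platform computes $T=\sum_jw_je_{m_j}+Z$, where $Z$ has independent Laplace coordinates with parameter $\eta$. For each participant $i$ it forms $z_i=T-w_ie_{m_i}$ and the Euclidean projection $\hat\theta_i$ of $z_i$ onto the simplex. With probability $u\,s_{m_i}(\hat\theta_i)$ it sends her a decoy, with $J$ equal to the whole support of the prior. Otherwise it sends $z_i$.

\paragraph{Accuracy} When the others are truthful, $z_i-\theta=\sum_{j\ne i}w_j(e_{d_j}-\theta)-w_i\theta+Z$. Therefore
\[
\E\|z_i-\theta\|_2^2\le\sum_jw_j^2+\frac{2|\X|}{\eta^2}\le w_{\max}+\frac{2|\X|}{\eta^2}=O(H^{-2/3}).
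\]
Since $\mu$ is a fixed linear function of $\theta$, we get $\sum_xB_x=O(H^{-2/3})$. A truthful agent can apply $\psi_{d_i}$ to her answer, so $V_i\le\sum_xB_x+u=O(H^{-2/3})$.

\paragraph{Incentives} Apply Claim~\ref{clm:decoy} to a report $m\in\X$. The remainder $\zeta$ is $o(u)$. The subtracted term is at most $uB_x=o(u)$, because the conditional probability of a decoy never exceeds $u$. Since $\E[(\mu'-\mu)^2\mid\mu]=D(\mu)$ and $\E\|\hat\theta_i-\theta\|_2=o(1)$,
\[
\E\big[(\mu'-\mu)^2;K,d_i=x\big]=u\,\E\big[D(\mu)s_m(\hat\theta_i);d_i=x\big]=\frac{uv}2\,\E\big[\|\theta-q_m\|_2^2;d_i=x\big]+o(u).
\]
The vector $q_x$ is the mean of $\theta$ given $d_i=x$. So for $m\in\X\setminus\{x\}$,
\[
R(x,m)-R(x,x)=\frac{uv}2\Pr[d_i=x]\,\|q_x-q_m\|_2^2+o(u)\ge(3-o(1))\gamma u .
\]
For $m=\bot$ the difference tends to a positive constant.

The other agents' answers are computed from $T$, their own reports and independent coins. We may thus take $\bar\eps_i=2w_i\eta=2\gamma u/c_i$. As $c_i\ge c_{\min}$, we have $c_i(e^{\bar\eps_i}-1)=(2+o(1))\gamma u$ uniformly in $i$. Claim~\ref{clm:truth} applies for all large $H$. \qed

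\subsection{Proof of Theorem~\ref{thm:checks}}\label{app:checks}

\paragraph{Lower bound} Fix an equilibrium and let $p_i$ be the probability that $i$ is checked, so that $\sum_ip_i\le k$. Let $p_{i,x}(\theta)$ be this probability given $\theta$ and $d_i=x$. Then $p_i\ge\kappa\E p_{i,x}$.

Suppose that agent $i$ acts as though $d_i=x$ and clips her estimate to $[0,1]$. A check of her datum affects nobody else, so her privacy level is zero. Couple this run with the equilibrium run in which $d_i=x$, using the same coins and the same data for the others. The checked sets coincide. If $i$ is not checked, she receives the same messages in both runs. If she is checked, her loss is at most one. The equilibrium condition therefore gives
\[
V_i+c\eps_i\le\E L_{i,x}+\E p_{i,x}\le(V_i+p_i)/\kappa .
\]
Summing over $i$ gives $A\le(n\Vb+k)/(c\kappa)$.

The proof of \eqref{eq:stat} used only \eqref{eq:V} and the privacy of $\hmu_i$ with respect to the other agents, so it remains valid. Thus either $\Vb\ge C_0$ or $\Vb(n\Vb+k)^2\ge C_0c^2\kappa^2$. In the second case, $\Vb=\Omega(n^{-2/3})$ if $n\Vb\ge k$, and $\Vb=\Omega(k^{-2})$ otherwise.

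\paragraph{Upper bound} If $k<n^{1/3}$, use Theorem~\ref{thm:rate}. Otherwise set
\[
p=k/n,\qquad r=\min_xR(x,\bot)>0,\qquad\gamma=\min\{1,r/(4c)\},\qquad\eta=\gamma k .
\]
The platform computes $T=\frac1n\sum_jm_j+Z$ with Laplace parameter $\eta$, counting $\bot$ as $0$. It checks each participant independently with probability $p$. An agent caught lying receives nothing, and every other participant $i$ receives $z_i=T-m_i/n$.

A truthful agent can use the estimate $z_i+d_i/n$, so
\[
V_i=\sum_xB_x\le\frac{\sigma^2}n+\frac2{(\gamma k)^2}.
\]
This is at most $r/2$ for large $n$. We have $R(x,x)=B_x$, and $R(x,m)=(1-p)B_x+pR(x,\bot)$ for a false report $m\in\X$. So every report $m\ne x$, including $\bot$, satisfies $R(x,m)-R(x,x)\ge pr/2$. Finally, $\bar\eps_i=\eta/n=\gamma p\le1$, so $c(e^{\bar\eps_i}-1)\le2c\gamma p\le pr/2$. Claim~\ref{clm:truth} applies. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

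Since $g(u)\le u$, we have $\Psi(H)=O(H^{-2/3})$. We regard $L_{i,0}$ and $L_{i,1}$ as functions of $\mu$.

\paragraph{Lower bound} Fix an equilibrium and $u\in(0,\frac12)$. Put $s=Q(u)$, $t=Q(1-u)$ and $\ell=t-s\in(0,\Delta]$. Because $0\le L_{i,x}\le\Delta^2$,
\begin{align*}
\mu L_{i,1}&\ge sL_{i,1}+(\mu-s)_+L_{i,1}-\Delta^2(s-\mu)_+,\\
(1-\mu)L_{i,0}&\ge(1-t)L_{i,0}+(t-\mu)_+L_{i,0}-\Delta^2(\mu-t)_+ .
\end{align*}
The last terms satisfy
\[
\Delta^2\,\E\big[(s-\mu)_++(\mu-t)_+\big]=\Delta^2\int_0^u\big(s-Q(v)+Q(1-v)-t\big)\,dv=h(u)-\Delta^2u\ell .
\]
Define
\[
N(u)=\sum_iw_i\,\E\big[(\mu-s)_+L_{i,1}+(t-\mu)_+L_{i,0}\big],
\]
which is nonnegative and nonincreasing in $u$. Add the two inequalities, take expectations, apply \eqref{eq:V} and Claim~\ref{clm:fake}, and average with weights $w_i$. This gives
\[
\Vb\ge(1-\ell)\Big(\Vb+\frac AH\Big)+N(u)-h(u)+\Delta^2u\ell .
\]
If $h(u)\le A/H$, it follows that $\ell\Vb\ge\ell(\Delta^2u-h(u))+N(u)$. Hence
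\begin{equation}\label{eq:split}
h(u)\le A/H\quad\Longrightarrow\quad\Vb\ge g(u)+N(u)/\Delta .
\end{equation}

Now take any sequence of instances and equilibria with $H\to\infty$. We may assume that $\Vb\le\Psi(H)$, so $\Vb\to0$. Let $\pi$ be the prior density. Claim~\ref{clm:two} with $\rho=\mu\pi$ and $\delta=1$ gives $V_i\ge\E[\mu L_{i,1}]\ge\E\mu/\max\{A,A_0\}^2$. Thus
\begin{equation}\label{eq:Ainf}
\Vb\to0\quad\Longrightarrow\quad A\to\infty .
\end{equation}
Also $A/H\to0$. Otherwise \eqref{eq:split} would give $\Vb\ge g(u_0)>0$ along a subsequence, for some fixed $u_0$. The function $h$ is continuous and strictly increasing on $[0,\frac12]$ with $h(0)=0$. So we can eventually choose $u$ with $h(u)=A/H$, and $u\to0$.

Fix $u_0\in(0,\frac12)$, with quantiles $s_0$ and $t_0$. Apply Claim~\ref{clm:two} to $L_{i,1}$ with $\rho=(\mu-s_0)_+\pi$, and to $L_{i,0}$ with $\rho=(t_0-\mu)_+\pi$. Since $(\mu-s_0)_++(t_0-\mu)_+\ge t_0-s_0$, we eventually have
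\[
N(u)\ge N(u_0)\ge(2-o(1))(t_0-s_0)/A^2 .
\]
As $u_0\to0$, $t_0-s_0\to\Delta$. Combining this with \eqref{eq:split} and $A=Hh(u)\le\Delta^3uH$ gives
\[
\Vb\ge g(u)+\frac{2-o(1)}{(\Delta^3uH)^2}\ge(1-o(1))\Psi(H).
\]

\paragraph{The protocol} Fix $\delta\in(0,\Delta^3/6)$. Let $u=u(H)$ satisfy
\begin{equation}\label{eq:u}
u\to0\qquad\text{and}\qquad u=\Omega(H^{-2/3}),
\end{equation}
and put $\eta=(\Delta^3-5\delta)uH$. The platform computes $T=\sum_jw_jm_j+Z$ with Laplace parameter $\eta$, counting $\bot$ as $0$. Fix an agent $i$ and write $z=T-w_im_i$. When the others are truthful, $z$ has a continuous distribution and
\[
\E(z-\mu)^2\le w_{\max}+2/\eta^2=o(1).
\]
Let $K_1=\{z\le z^-\}$ and $K_0=\{z\ge z^+\}$, with the thresholds chosen so that each event has probability $u$ under this distribution. If agent $i$ reports $m\in\{0,1\}$ and $K_m$ occurs, she receives a decoy with $\mu'\in J_m$, where
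\[
J_1=[b-2\delta,b-\delta],\qquad J_0=[a+\delta,a+2\delta].
\]
Otherwise, if she participates, she receives $z$. A truthful agent can project her answer onto $[a,b]$. Therefore
\begin{equation}\label{eq:honest}
V_i\le w_{\max}+\frac2{\eta^2}+\Delta^2u\big(\E[\mu\mid K_1]+\E[1-\mu\mid K_0]\big).
\end{equation}

\paragraph{The tails of $z$ locate the tails of $\mu$} Let $\lambda=\eta/2$ and $\xi=\max\{\lambda,1\}w_{\max}$. By \eqref{eq:u}, $\xi=o(1)$. We have $\E e^{\pm\lambda Z}=4/3$. For $0\le t\le1$ we also have $e^t-1\le t(1+t)$ and $1-e^{-t}\ge t(1-t)$. Multiplying the moment generating functions of the summands of $z$ gives, for large $H$,
\begin{equation}\label{eq:mgf}
\E[e^{\lambda z}\mid\mu]\le\tfrac43e^{\lambda(1+\xi)\mu},\qquad\E[e^{-\lambda z}\mid\mu]\le\tfrac43e^{-\lambda(1-2\xi)\mu}.
\end{equation}
If $\E e^{\lambda Y}\le4/3$ and $\Pr[F]=u$, then Jensen's inequality gives $\E[Y\mid F]\le r:=\lambda^{-1}\log(2/u)$. We apply this to $Y=(1-2\xi)\mu-z$ and to $Y=z-(1+\xi)\mu$. Among events of probability $u$, the event $K_1$ minimizes the conditional mean of $z$. Hence
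\begin{equation}\label{eq:tail}
(1-2\xi)\E[\mu\mid K_1]\le\E[z\mid K_1]+r\le\E[z\mid\mu\le Q(u)]+r\le\frac{1+\xi}u\int_0^uQ(v)\,dv+2r .
\end{equation}
The variable $1-w_i-z$ has the same form as $z$ with all bits flipped. So the same bound holds for $\E[1-\mu\mid K_0]$, with $1-Q(1-v)$ in place of $Q(v)$.

By \eqref{eq:u}, $r=o(1)$ and $ur=O(\log H/H)$. In particular,
\begin{equation}\label{eq:ends}
\E[\mu-a\mid K_1]\to0,\qquad\E[b-\mu\mid K_0]\to0 .
\end{equation}
All these estimates are uniform in $i$.

\paragraph{Incentives} Apply Claim~\ref{clm:decoy} with $\kappa=\min\{\delta,\Pr[\mu\in J_0],\Pr[\mu\in J_1]\}$. The remainder is $o(u)$ because $B_x=o(1)$. The event $K_1$ is determined by $z$, so on it $\psi_x$ does at least as well as the constant $a$. The subtracted term for $m=1$ is thus at most $\E[(\mu-a)^2;K_1]$, which is $o(u)$ by \eqref{eq:ends}. The same holds for $m=0$, using the constant $b$. Therefore
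\[
R(x,m)=B_x+\E\big[(\mu'-\mu)^2;K_m,d_i=x\big]+o(u).
\]
Since $\Pr[d_i=0\mid\mu,z]=1-\mu$, \eqref{eq:ends} gives
\begin{align*}
R(0,1)-R(0,0)&\ge u\big((\Delta-2\delta)^2(1-a)-\Delta^2(1-b)-o(1)\big)\ge u(\Delta^3-4\delta-o(1)),\\
R(1,0)-R(1,1)&\ge u\big((\Delta-2\delta)^2b-\Delta^2a-o(1)\big)\ge u(\Delta^3-4\delta-o(1)).
\end{align*}
For $m=\bot$ the difference tends to a positive constant. We may take $\bar\eps_i=w_i\eta$, and then $c_i(e^{\bar\eps_i}-1)=(1+o(1))(\Delta^3-5\delta)u$. By Claim~\ref{clm:truth}, truthful reporting is an equilibrium for large $H$.

\paragraph{Accuracy} Let $u$ be a minimizer in the definition of $\Psi(H)$. Both terms of $\Psi(H)$ are $O(H^{-2/3})$, so \eqref{eq:u} holds. By \eqref{eq:honest} and \eqref{eq:tail},
\[
V_i\le(1+o(1))g(u)+\frac2{((\Delta^3-5\delta)uH)^2}+O\!\left(\frac{\log H}H\right).
\]
The constant in the last term does not depend on $\delta$, because $\Delta^3-5\delta\ge\Delta^3/6$. Since $\delta$ can be arbitrarily small, the upper bound follows. \qed

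\subsection{Proof of Theorem~\ref{thm:beta}}\label{app:beta}

\paragraph{Lower bound} Fix an equilibrium and an agent $i$. Let $G(\nu,\mu)$ be the expectation of $(\hmu_i-\mu)^2$ when $d_i=1$ and the other bits are $\mathrm{Bernoulli}(\nu)$. This is a polynomial, and $L_{i,1}(\mu)=G(\mu,\mu)$. Let $G_j^0$ and $G_j^1$ be the same expectation with $d_j$ fixed to $0$ and to $1$. Privacy gives $G_j^0-G_j^1\le\eps_jG_j^0$, and clearly $(1-\nu)G_j^0\le G$. Hence
\[
-(1-\nu)\,\partial_\nu G=(1-\nu)\sum_{j\ne i}(G_j^0-G_j^1)\le AG .
\]
The prior density $\pi$ satisfies $(\mu(1-\mu)\pi)'=\alpha(1-2\mu)\pi$, and $\mu(1-\mu)\pi$ vanishes at $0$ and $1$. Integrating by parts and differentiating $G$ in both arguments gives
\[
\alpha\,\E[(1-2\mu)L_{i,1}]=-\E[\mu(1-\mu)L_{i,1}']\le A\,\E[\mu L_{i,1}]+2\,\E[(1-\mu)(\hmu_i-\mu);d_i=1].
\]
Because $\hmu_i$ is the posterior mean, $\E[(1-\hmu_i)(\hmu_i-\mu);d_i=1]=0$. The last expectation in the display therefore equals $\E[(\hmu_i-\mu)^2;d_i=1]=\E[\mu L_{i,1}]$. We obtain
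\[
\alpha\,\E L_{i,1}\le(2\alpha+A+2)\,\E[\mu L_{i,1}].
\]
By symmetry, $\alpha\,\E L_{i,0}\le(2\alpha+A+2)\,\E[(1-\mu)L_{i,0}]$. Adding these and applying Claim~\ref{clm:fake} gives $2\alpha c_i\eps_i\le(A+2)V_i$. Averaging with weights $w_i$ gives
\[
\Vb\ge\frac{2\alpha}H\cdot\frac A{A+2}.
\]
We may assume that $\Vb\to0$, and then $A\to\infty$ by \eqref{eq:Ainf}.

\paragraph{Upper bound} Use the protocol of Appendix~\ref{app:sharp} with $\delta=1/10$ and $u=H^{-1/2}$, so that $\eta=H^{1/2}/2$. Condition \eqref{eq:u} holds, so truthful reporting is an equilibrium for large $H$. By \eqref{eq:honest} and symmetry, it suffices to show that $\E[\mu\mid K_1]=O(1/\eta)$.

Write $z=S+Z$, where $S\ge0$ and $\E[S\mid\mu]\le\mu$. Let $s=\max\{z^-,0\}$. For $t\le0$ we have $\Pr[z\le t\mid\mu]=\frac12e^{\eta t}\E[e^{-\eta S}\mid\mu]$. So the law of $\mu$ given $K_1$ equals its law given $z\le s$.

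If $s>0$, Markov's inequality gives
\[
u=\Pr[z\le s]\ge\Pr[\mu\le s/2,\ S\le s,\ Z\le0]\ge\tfrac14\Pr[\mu\le s/2].
\]
For $\alpha\le1$ the prior density is bounded below, so $s=O(u)=O(1/\eta)$. Jensen's inequality and \eqref{eq:mgf} now give, for a constant $C$ and large $H$,
\[
\tfrac12e^{-\eta\mu}\le\Pr[z\le s\mid\mu]\le Ce^{-\eta\mu/4}.
\]
Finally, $\E[\mu e^{-\eta\mu/4}]=O(\eta^{-\alpha-1})$ and $\E e^{-\eta\mu}=\Omega(\eta^{-\alpha})$. Their ratio is $O(1/\eta)$, as required. \qed

\section{Proofs of Supporting Claims}\label{app:claims}

\subsection{Proof of Claim~\ref{clm:fake}}

An agent who stays out and estimates $\E\mu$ has utility at least $-1$, so $\eps_i$ is finite. Changing her final estimate does not change her privacy level. In equilibrium the estimate must therefore be her posterior mean, which lies in $[a,b]$. Every dataset has positive probability, so $\hmu_i\in[a,b]$ almost surely on every dataset. Thus $L_{i,x}\le\Delta^2$.

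Now let her follow her equilibrium strategy, including the final estimate, with $x$ in place of $d_i$. Nothing that the others see depends on $d_i$, so her privacy level is zero. Her error is $\E L_{i,x}(\theta)$. This deviation is not profitable, which is the stated inequality. \qed

\subsection{Proof of Claim~\ref{clm:truth}}

Consider any strategy of agent $i$, and let $\lambda_x$ be the probability that she reports something other than $x$ when $d_i=x$. Put $\beta=e^{\bar\eps_i}-1$. Her truthful error is $\sum_xR(x,x)$. Conditioning on her coins shows that her new error exceeds this by at least $c_i\beta\sum_x\lambda_x$.

Fix the other agents' data and an event $O$ in their view. Let $P_x$ and $P_x'$ be the probabilities of $O$ when $d_i=x$, under the truthful strategy and the new one. Privacy in the report gives
\[
e^{-\lambda_x\beta}P_x\le(1-\lambda_x+\lambda_xe^{-\bar\eps_i})P_x\le P_x'\le(1+\lambda_x\beta)P_x\le e^{\lambda_x\beta}P_x .
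\]
The first inequality uses convexity of the exponential and $\bar\eps_i\le\beta$. If the new strategy has privacy level $\eps_i'$, then for $x\ne\tilde x$,
\[
P_x\le\exp\big(\eps_i'+\beta(\lambda_x+\lambda_{\tilde x})\big)P_{\tilde x}.
\]
So her truthful privacy level satisfies $\eps_i\le\eps_i'+\beta\sum_x\lambda_x$. She saves at most $c_i\beta\sum_x\lambda_x$ in privacy cost, which does not exceed her additional error. \qed

\subsection{Proof of Claim~\ref{clm:decoy}}

It suffices to consider estimators $\psi$ with values in $[0,1]$. The quantity minimized in $R(x,m)$ is $I_1(\psi)+I_2(\psi)$, where
\[
I_1(\psi)=\E\big[(\psi(z)-\mu)^2;K^c,d_i=x\big],\qquad I_2(\psi)=\E\big[(\psi(z')-\mu)^2;K,d_i=x\big].
\]
Given $z$ and $d_i=x$, the event $K$ is independent of $\mu$. So $\psi_x$ minimizes $I_1$, and
\[
I_1(\psi_x)=B_x-\E\big[(\psi_x(z)-\mu)^2;K,d_i=x\big].
\]
Since $I_1(\psi_x)+I_2(\psi_x)\le B_x+u$, we may restrict the infimum to estimators with $I_1+I_2\le B_x+u$. This class contains $\psi_x$.

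Let $\psi$ be in this class. The variables $z$ and $d_i$ are independent given $\theta$, so
\[
\kappa^2\,\E(\psi(z')-\mu')^2\le\kappa\,\E\big[(\psi(z)-\mu)^2;\theta\in J\big]\le\E\big[(\psi(z)-\mu)^2;d_i=x\big]\le I_1(\psi)+u\le B_x+2u .
\]
Also $|(\psi(z')-\mu)^2-(\mu'-\mu)^2|\le2|\psi(z')-\mu'|$, and the right side is independent of $K$. Hence
\[
\Big|I_2(\psi)-\E\big[(\mu'-\mu)^2;K,d_i=x\big]\Big|\le2u\,\E|\psi(z')-\mu'|\le\frac{2u}\kappa\sqrt{B_x+2u}.
\]
Taking $\psi=\psi_x$ gives the upper bound on $R(x,m)$. The inequality $I_1(\psi)\ge I_1(\psi_x)$ gives the lower bound. \qed

\subsection{Proof of Claim~\ref{clm:two}}

We may assume that $\int\rho>0$. The integrand is nonnegative, so we may replace $\rho$ by a smaller nonnegative $C^1$ function with compact support in $(a,b)$ and almost the same integral. We normalize it to be a probability density, and draw $\mu$ from it.

Fix $\tau>0$ and let $F=\{j:\eps_j>\tau\}$, so that $|F|\le A/\tau$. There are finitely many datasets. We can therefore choose densities for the output of $M$, with respect to a common measure, that satisfy the privacy inequalities pointwise. Let $b_\mu(d_F)$ be the probability of the bits in $F$. Let $p_\mu(y\mid d_F)$ be the density of the output given those bits.

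For $j\notin F$, let $p_j^0$ and $p_j^1$ be this density with $d_j$ also fixed to $0$ and to $1$. Then
\[
|p_j^1-p_j^0|\le(e^{\eps_j}-1)\min\{p_j^0,p_j^1\}\le e^\tau\eps_j\,p_\mu .
\]
Since $\partial_\mu p_\mu=\sum_{j\notin F}(p_j^1-p_j^0)$, we get $|\partial_\mu p_\mu|\le A'p_\mu$ with $A'=e^\tau A$. For the bits in $F$, the Cauchy--Schwarz inequality gives
\[
\sum_{d_F}|\partial_\mu b_\mu(d_F)|\le\sqrt{\frac{|F|}{\mu(1-\mu)}}\le C_\rho\sqrt{A/\tau}
\]
on the support of $\rho$, where $C_\rho$ depends only on that support.

Let $U=A'(\mu-M)$ and let $\varphi$ be bounded and Lipschitz. Integrating by parts in $\mu$ against the joint density $\rho(\mu)b_\mu(d_F)p_\mu(y\mid d_F)$ gives
\begin{equation}\label{eq:ibp}
A'\,\E\varphi'(U)\le A'\,\E|\varphi(U)|+\|\varphi\|_\infty\Big(\int|\rho'|+C_\rho\sqrt{A/\tau}\Big).
\end{equation}
Fix $W\ge1$. Take $\varphi(t)=t(|t|+2)$ for $|t|\le W$, and extend it continuously by constants. For $|t|<W$ we have $\varphi'(t)-|\varphi(t)|=2-t^2$. For $|t|>W$ we have $\varphi'(t)-|\varphi(t)|=-W^2-2W$. In both cases
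\[
\varphi'(t)-|\varphi(t)|\ge2-(1+4/W)t^2 .
\]
Substituting into \eqref{eq:ibp} yields
\[
(1+4/W)\,e^{2\tau}A^2\,\E(M-\mu)^2\ge2-\frac{W(W+2)}{A}\Big(\int|\rho'|+C_\rho\sqrt{A/\tau}\Big).
\]
Choose $\tau$ small, then $W$ large, and then $A_0$ large. None of these choices depends on $M$ or on the number of bits. \qed

\end{document}
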